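# ROUND-ROBIN POLICIES IN THE DYNAMIC ALLOCATION PROBLEM FOR DIFFUSIONS WITH INTERACTING REWARDS

Claude

*Autonomous unpublished manuscript*

> The index policy for competing one-dimensional diffusions switches infinitely often. We ask whether this survives when the reward of the engaged project depends slightly on the states of the frozen ones. For smooth, uniformly nondegenerate data it does with two projects. With three or more there is a cyclic obstruction which, when present, rules out every smooth index. In an explicit family of geometric Brownian projects, started on an explicit invariant set, the only optimal policy is a round robin with finitely many switches in finite time, although switching is free. For three identical diffusions with smooth, uniformly nondegenerate data and a common initial state, we find the value to second order in the strength of the interaction and show that a round robin attains it to that order. For more projects we give two-sided bounds.

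**1. Introduction.** There are $d$ projects, and one of them, $i(t)$, is engaged at time $t$. Its state moves as a one-dimensional diffusion while the others stand still. Karatzas [7] solved the discounted allocation problem when each reward is an increasing function of the state of the engaged project alone. He computed the index of Gittins and Jones [4], showed that Whittle's formula [16] is a classical solution of the Bellman equation, and constructed the optimal "play-the-leader" process. The construction is delicate because, once the leading indices meet, the policy switches infinitely often in an arbitrarily short time. We ask whether this behavior is stable. Does it persist if the frozen projects have an arbitrarily small influence on the reward?

For rewards without interaction the theory has since been carried to great generality by Mandelbaum [9], El Karoui and Karatzas [2], and Kaspi and Mandelbaum [8]; see also [11]. Index theorems are known for particular additive and multiplicative interactions ([3], [13], [15]). Switching among Brownian motions with a nonseparable payoff at the boundary of a square or a cube is studied in [10] and [14]. Commitment to one project for a stretch of time is usually traced to a cost of switching (cf. [1]). We know of no earlier treatment of the stability question.

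We show that the answer changes between two projects and three. An interaction adds a correction $\kappa_{ij}$ to the advantage of project $i$ over project $j$. With two projects the correction can be absorbed into the indices. With three, the sum $\kappa_{12}+\kappa_{23}+\kappa_{31}$ need not vanish, and the preferences among nearly tied projects then run in a cycle. It pays to follow that cycle in steps of positive length. We prove the following.

- For smooth, uniformly nondegenerate data, a weak interaction leaves a smooth index policy optimal when $d=2$ (Theorem 3.1). A nonzero cyclic sum, at a level below the initial indices, makes every smooth index policy suboptimal (Theorem 3.2).
- For geometric Brownian projects with a particular power cost and suitable initial states, a round robin is the unique optimal policy, whatever the strength of the interaction (Theorem 4.1). This covers generic nonnegative cost matrices for $d=3$, and hierarchical ones for all $d\ge3$.
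- For projects with a common index function and initial state, under the smoothness assumptions, an interaction of strength $\varepsilon$ lets a round robin gain order $\varepsilon^2$ over every fixed smooth correction of the index, unless the cyclic sums vanish (Theorem 5.1). We identify the optimal coefficient of $\varepsilon^2$ for every interaction when $d=3$, and for hierarchical interactions when $d>3$.

Several tools are borrowed. Writing the value of an index policy as an integral over levels goes back to [16], [7] and [8]. Comparing line integrals by Stokes' theorem is Miele's method [12], and the first assertion of Theorem 3.2 is a version of Goh's condition [5]. The splitting of pairwise preferences into a ranking and a cyclic remainder is that of Jiang, Lim, Yao and Ye [6].

**2. The allocation problem with interacting rewards.** Let $g_j$ be the decreasing solution of $\frac12\sigma_j^2g''+\mu_jg'=\alpha g$ used in [7], where $\mu_j,\sigma_j$ are the coefficients of project $j$ and $\alpha>0$ is the discount rate. We work in the coordinates $z_j=-\log g_j(x_j)$. With $c_j=\frac12(\sigma_jg_j'/g_j)^2$, the state equations become

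$$dz_j=1_{\{i(t)=j\}}\Big[(c_j(z_j)-\alpha)\,dt+\sqrt{2c_j(z_j)}\,dB_j\Big],\qquad 1\le j\le d. \tag{2.1}$$

A *policy* is a progressively measurable process $i(\cdot)$ on any filtered probability space carrying the Brownian motion $B$. The reward rate $h_j(z)$ of project $j$ may depend on the whole vector $z$. We set

$$J=E_z\int_0^\infty e^{-\alpha t}h_{i(t)}(z(t))\,dt,\qquad V(z)=\sup J .$$

Let $\mathscr B$ be the class of smooth functions that are bounded together with each of their derivatives. We assume throughout that $c_j\in\mathscr B$ and $\inf c_j>0$. Except in Section 4, we assume that the first derivatives of the $h_j$ belong to $\mathscr B$. The discounted generator of project $j$ factors as

$$\mathscr L_j=c_j\partial_j^2+(c_j-\alpha)\partial_j-\alpha=(c_j\partial_j-\alpha)D_j,\qquad D_j=\partial_j+1 .$$

A *smooth index* is a function $N$ on $\mathbb R$ with $N'\in\mathscr B$ and $\inf N'>0$. A *smooth index policy* engages, at almost every time, a project maximizing $N_j(z_j(t))$ for given smooth indices $N_1,\dots,N_d$. Such policies exist: the existence proof of [7, Theorem 6.1] applies to any smooth indices (see also [9]). We call $j$ *untied* at $z$ if $N_j(z_j)\ne N_k(z_k)$ for all $k\neq j$.

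**LEMMA 2.1.** *Fix smooth indices and an initial state. There is a constant $C$ such that, for all policies, all $j\neq k$ and all $a>0$,*

$$E\int_0^\infty e^{-\alpha t}\,1\{i(t)=j,\ |N_j(z_j(t))-N_k(z_k(t))|\le a\}\,dt\le Ca .$$

PROOF. We argue as in [7, Section 6]. The process $X=N_j(z_j)-N_k(z_k)$ has bounded coefficients, and its variance rate is bounded below while $j$ is engaged. Let $\varphi''=1_{[-a,a]}$ and $\varphi(0)=\varphi'(0)=0$, so that $|\varphi'|\le a$ and $0\le\varphi(x)\le a|x|$. In Itô's formula for $e^{-\alpha t}\varphi(X_t)$, every term other than the second-order one has expectation $O(a)$. □

Suppose that $W$ has a locally Lipschitz gradient, that $W$ and its first two derivatives grow at most polynomially, and that $\partial_j^2W$ is continuous wherever $j$ is untied. By Lemma 2.1 the engaged project is untied at almost all times. Mollifying $W$ and applying Itô's formula, we obtain for every policy

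$$J=W(z)+E_z\int_0^\infty e^{-\alpha t}\big(\mathscr L_{i(t)}W+h_{i(t)}\big)(z(t))\,dt. \tag{2.2}$$

Section 3 expresses the rewards of index policies and round robins as line integrals. Section 4 treats the solvable family. The expansion for weak interaction is stated in Section 5, and its proof is completed in Section 6.

**3. Descending paths and the cyclic obstruction.** Let $z^{j,y}$ denote $z$ with its $j$th coordinate replaced by $y$, and put

$$r_j(z)=\int_{z_j}^\infty \frac{h_j(z^{j,y})}{c_j(y)}\exp\Big\{-\int_{z_j}^y\frac{\alpha\,du}{c_j(u)}\Big\}\,dy . \tag{3.1}$$

Then $(\alpha-c_j\partial_j)r_j=h_j$. Since $\alpha r_j-h_j$ is bounded, this equation and (3.1) show that the first derivatives of $r_j$ belong to $\mathscr B$. If $h_j$ is an increasing function of $z_j$ alone, (3.1) is formula (3.17) of [7] for the Gittins index $M_j$.

Write $\Sigma z=z_1+\dots+z_d$. A *descending path* from $z$ is a Lipschitz curve $\gamma$ with nonincreasing coordinates along which $\Sigma\gamma\to-\infty$. Its value is

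$$I(\gamma)=\int_\gamma e^{\Sigma\gamma-\Sigma z}\sum_jr_j(\gamma)\,|d\gamma_j| .$$

Thus $I(\gamma)=-e^{-\Sigma z}\int_\gamma\Theta$ for the form $\Theta=e^{\Sigma z}\sum_j r_j\,dz_j$, and

$$d\Theta=-e^{\Sigma z}\sum_{i<j}\omega_{ij}\,dz_i\wedge dz_j,\qquad \omega_{ij}=D_jr_i-D_ir_j. \tag{3.2}$$

The function $\omega_{ij}$ measures the advantage of engaging $i$ before $j$. Without interaction it equals $M_i(z_i)-M_j(z_j)$.

A *staircase* is a descending path made of locally finitely many segments parallel to the axes. It defines a policy: take the segments in turn, and engage the corresponding project until it first reaches the end of the segment. This policy switches finitely often in finite time, and *its reward is $I(\gamma)$*. Indeed, consider a segment that lowers $z_j$ to $b$. Its expected discount factor is $e^{b-z_j}$. The expected reward earned on it is $v(z)=\int_b^{z_j}e^{y-z_j}r_j(z^{j,y})\,dy$, because $D_jv=r_j$ gives $\mathscr L_jv+h_j=0$, and $v=0$ when $z_j=b$. The claim follows from the strong Markov property. Approximating uniformly by staircases, we conclude that

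$$V(z)\ge I(\gamma)\quad\text{for every descending path from } z. \tag{3.3}$$

Now fix smooth indices $N_j$ with inverses $b_j$. For a state $z$ put $m_j=N_j(z_j)$ and

$$\gamma(m)=z\wedge b(m),\qquad \Lambda(m)=e^{\Sigma\gamma(m)-\Sigma z},\qquad A(m)=\{i: m_i>m\},$$

the minimum being coordinatewise. As $m$ decreases, $\gamma(m)$ traces a descending path with value

$$W(z)=\int_{-\infty}^\infty\Lambda(m)\sum_{i\in A(m)}r_i(\gamma(m))\,b_i'(m)\,dm. \tag{3.4}$$

**LEMMA 3.1.** *Identity (2.2) holds for this $W$, and $W$ is the reward of every policy that follows the indices $N_j$. Where $j$ is untied, $\mathscr L_jW+h_j=c_j\partial_jp_j-\alpha p_j$, with*

$$p_j=\int_{m_j}^\infty\Lambda(m)\sum_{i\in A(m)}\omega_{ij}(\gamma(m))\,b_i'(m)\,dm, \tag{3.5}$$

$$\begin{aligned}\partial_jp_j={}&\int_{m_j}^\infty\Lambda(m)\sum_{i\in A(m)}(\partial_j\omega_{ij})(\gamma(m))\,b_i'(m)\,dm\\&-N_j'(z_j)\Lambda(m_j)\sum_{i\in A(m_j)}\omega_{ij}(\gamma(m_j))\,b_i'(m_j).\end{aligned} \tag{3.6}$$

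PROOF. Let $j$ be untied. For $m<m_j$ the integrand of (3.4) depends on $z_j$ only through the factor $e^{-z_j}$, which $D_j$ annihilates. For $m>m_j$ the weight $\Lambda(m)$ does not depend on $z_j$, and $\gamma_j(m)=z_j$. Taking account of the jump of the integrand at $m_j$,

$$D_jW=\Lambda(m_j)\,r_j(\gamma(m_j))+\int_{m_j}^\infty\Lambda\sum_{i\in A(m)}(D_jr_i)(\gamma)\,b_i'\,dm .$$

The function $m\mapsto\Lambda(m) r_j(\gamma(m))$ has derivative $\Lambda\sum_{i\in A(m)}(D_ir_j)(\gamma)b_i'$, and it equals $r_j(z)$ for large $m$. Hence $D_jW=r_j+p_j$.

Both $W$ and $p_j$ are locally Lipschitz, so $W$ has a locally Lipschitz gradient. Differentiating (3.5) gives (3.6), which is continuous where $j$ is untied. The function $W$ and its first two derivatives grow at most linearly. Therefore (2.2) applies, and $\mathscr L_jW+h_j=(c_j\partial_j-\alpha)p_j$. This vanishes where $j$ is the sole leader, so an index policy earns $W$. □

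By a *weak interaction* we mean rewards of the form

$$h_j(z)=h_j^0(z_j)+\varepsilon q_j(z),\qquad q_j\in\mathscr B, \tag{3.7}$$

where the transform (3.1) of $h^0_j$ is a smooth index $M_j$. If $Q_j\in\mathscr B$ is the transform of $q_j$, then

$$\omega_{ij}=M_i(z_i)-M_j(z_j)+\varepsilon\kappa_{ij},\qquad \kappa_{ij}=D_jQ_i-D_iQ_j. \tag{3.8}$$

**THEOREM 3.1.** *Let $d=2$ and assume (3.7). For all sufficiently small $|\varepsilon|$ there are smooth indices such that, from every initial state, a policy is optimal if and only if it follows them.*

PROOF. By (3.8), $\partial_1\omega_{12}\ge a$ and $\partial_2\omega_{12}\le-a$ for some $a>0$. The zero set of $\omega_{12}$ is therefore the graph $z_1=N_2(z_2)$ of a smooth index. Take $N_1(z_1)=z_1$. If $i$ strictly leads $j$, the integrand of (3.5) is nonnegative, the integral in (3.6) is negative, and the last term of (3.6) is zero. So $\mathscr L_jW+h_j<0$ there, and (2.2) gives the result. □

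**THEOREM 3.2.** *If a smooth index policy is optimal from $z$, then $\omega_{ij}(b(m))=0$ for all $i,j$ and all $m\le\min_l N_l(z_l)$.*

*In particular, let $d\ge3$ and assume (3.7). Suppose that $\kappa_{ij}+\kappa_{jk}+\kappa_{ki}\neq0$, for some $i,j,k$, at a point $y$ with $M_1(y_1)=\dots=M_d(y_d)<\min_lM_l(z_l)$. Then for all sufficiently small $\varepsilon\ne0$, no smooth index policy is optimal from $z$.*

PROOF. In the path $\gamma$ of the index policy, replace the arc from $b(m)$ to $b(m-\eta)$ by $d$ steps parallel to the axes, taken in some order. By (3.2) the value changes by

$$\tfrac12\eta^2\Lambda(m)\sum_{i\text{ before }j}\omega_{ij}(b(m))\,b_i'(m)b_j'(m)+o(\eta^2).$$

By (3.3) the sum is nonpositive for every order. Reversing the order changes its sign, so it is always zero. Comparing two orders that differ by an adjacent transposition gives $\omega_{ij}(b(m))=0$.

Under (3.7), the numbers $M_l(b_l(m))$ therefore differ by $O(\varepsilon)$ along this part of the curve $b$, uniformly in the choice of indices. At its upper end some $b_l$ equals $z_l$, so the curve passes within $O(\varepsilon)$ of $y$. At that point $0=\omega_{ij}+\omega_{jk}+\omega_{ki}=\varepsilon(\kappa_{ij}+\kappa_{jk}+\kappa_{ki})$, a contradiction. □

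**4. An explicitly solvable problem.** We now show what can take the place of the index policy. Let $d\ge3$ and $n=d-1$, and let the $c_j$ be constants, not necessarily equal. While engaged, $Y_j=e^{-z_j}$ is a geometric Brownian motion with growth rate $\alpha$ and volatility $\sqrt{2c_j}$. Take

$$h_j=-\sum_{k=1}^d a_{jk}Y_k^{\,n},\qquad a_{jj}>0,\quad a_{jk}\ge0. \tag{4.1}$$

For $d=3$ these are quadratic holding costs. A diagonal matrix $a$ gives increasing rewards without interaction.

For $k\ne j$ define

$$\beta_k=\frac{a_{kk}}{(n-1)(\alpha+nc_k)},\qquad w_{jk}=\beta_k+\frac{a_{jk}}\alpha,\qquad G_j=\Big(\prod_{k\ne j}w_{jk}\Big)^{1/n},$$

and let

$$\psi=\sum_k\beta_kY_k^{\,n}-n\sum_jG_j\prod_{k\ne j}Y_k. \tag{4.2}$$

Since $\mathscr L_jY_j=0$ and $\mathscr L_j(\beta_jY_j^n)=a_{jj}Y_j^n$,

$$\mathscr L_j\psi+h_j=-\alpha\Delta_j,\qquad \Delta_j=\sum_{k\ne j}w_{jk}Y_k^{\,n}-nG_j\prod_{k\ne j}Y_k .$$

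By the inequality of arithmetic and geometric means, $\Delta_j\ge0$, with equality exactly when the numbers $w_{jk}Y_k^n$, $k\ne j$, coincide.

Consider a policy with $J>-\infty$. Itô's formula for $\sum_k\beta_kY_k^n$ gives

$$\alpha E\int_0^\infty e^{-\alpha t}\sum_{k\ne i(t)}\beta_kY_k^n(t)\,dt\le\sum_k\beta_kY_k^n(0)-J .$$

The corresponding integral for the engaged project is finite by (4.1). Hence $e^{-\alpha t}E\sum_kY_k^n(t)\to0$ along a sequence $t\to\infty$. As $|\psi|\le C\sum_kY_k^n$, we obtain

$$J=\psi(z)-\alpha E_z\int_0^\infty e^{-\alpha t}\Delta_{i(t)}(z(t))\,dt. \tag{4.3}$$

Assume now that, for a suitable numbering of the projects, there are positive $u_j,v_k$ and $R>1$ with

$$w_{jk}=u_jv_k\quad(k<j),\qquad w_{jk}=R\,u_jv_k\quad(k>j). \tag{4.4}$$

For $d=3$ this holds whenever

$$w_{12}w_{23}w_{31}\ne w_{21}w_{32}w_{13},$$

and $R$ is then the ratio of the larger product to the smaller. For every $d$ it holds in the hierarchy where all $\beta_k$ equal $\beta$, and $a_{jk}=\varepsilon1_{\{k>j\}}$ off the diagonal with $\varepsilon>0$. There $R=1+\varepsilon/(\alpha\beta)$.

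Put $X_k=v_kY_k^n$. The zero set of $\Delta_j$ is

$$Z_j=\{X_k=R\xi\ \text{ for }k<j\ \text{ and }\ X_k=\xi\ \text{ for }k>j,\ \text{ for some }\xi>0\}.$$

Divide $Z_j$ into $S_j$, $H_j$ and $O_j$ according as $X_j<R\xi$, $X_j=R\xi$ or $X_j>R\xi$. Read subscripts modulo $d$. Then $H_j\subset S_{j+1}$.

The sets $Z_j$ have no other intersections than the disjoint rays $H_j=Z_j\cap Z_{j+1}$. To see this, let a point lie in $Z_i$ and $Z_j$, $i<j$, with parameters $\xi'$ and $\xi$. A subscript outside $[i,j]$ forces $\xi'=\xi$, and one strictly between $i$ and $j$ forces $\xi'=R\xi$. So either $j=i+1$ and the point lies in $H_i$, or $(i,j)=(1,d)$ and it lies in $H_d$.

**THEOREM 4.1.** *Let $d\ge 3$, let the $c_j$ be constant, and assume (4.1) and (4.4). Then $V\le\psi$ everywhere, and $V=\psi$ on $S=\bigcup_j S_j$, which contains the states with $X_1=\dots=X_d$. From a state in $S_j$ the following round robin is optimal:*

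*engage $j$ until the state reaches $H_j$; then engage $j+1,j+2,\dots$ cyclically, each until its coordinate $X_k$ has been multiplied by $R$.*

*Up to null sets of times and sample points, it is the only optimal policy.*

PROOF OF OPTIMALITY. The bound $V\le\psi$ follows from (4.3). During the $l$th round of the round robin all $Y_k^n$ are at most $CR^l$, while the expected discount factor at the start of that round is at most $CR^{-ld/n}$. Since $d>n$, we have $J>-\infty$. The round robin keeps $\Delta_{i(t)}=0$, so $J=\psi$ by (4.3).

PROOF OF UNIQUENESS. By (4.3), an optimal policy engages $j$ only while the state is in $Z_j$, apart from a null set of times. By continuity the state never leaves $\bigcup_jZ_j$.

We first show that no $O_j$ is visited. Suppose that $z(t)\in O_j$ with positive probability, for some fixed $t$. The set $O_j$ meets no other $Z_l$. So on this event $j$ stays engaged until the time $\tau\le\infty$ at which $Y_j$ falls to the level $y^*$ corresponding to $H_j$. Up to that time $e^{-\alpha s}Y_j(s)$ is a martingale, whence

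$$E\big[e^{-\alpha(s-t)}Y_j(s)1_{\{s<\tau\}}\mid\mathscr F_t\big]\ge Y_j(t)-y^*>0\qquad\text{for all }s>t .$$

Before $\tau$ we have $Y_j^n\ge(y^*)^{n-1}Y_j$. Integration in $s$ gives $J=-\infty$, a contradiction. As $O_j$ is relatively open in $\bigcup_lZ_l$, any visit would include a rational time. So almost surely there is none.

Now let the state be in $S_j$ at a stopping time. Let $\sigma$ be the infimum of the later times by which some other project has been engaged for a positive duration. Suppose that, with positive probability, $\sigma$ precedes the arrival at $H_j$. Then $z(\sigma)$ lies in $S_j$ and in another $Z_l$, hence in $H_{j-1}$. Just after $\sigma$ only $j-1$ and $j$ are engaged, and $j-1$ receives positive time in every right neighborhood of $\sigma$.

Since $z_{j-1}$ is a time-changed Brownian motion with drift, $X_{j-1}$ exceeds $X_{j-1}(\sigma)$ at times arbitrarily close to $\sigma$. A third project has not moved, and it fixes $\xi$. At such times the state is therefore outside $Z_j$ and in $O_{j-1}$, which is impossible. Thus $j$ is engaged until $H_j$ is reached, and induction completes the proof. □

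**5. Weak interaction.** The exponent in (4.1) is special, but to second order the phenomenon is general. Let $d\ge3$, and assume (3.7) with $\varepsilon>0$ and

$$M_1=\dots=M_d=M,\qquad z(0)=0. \tag{5.1}$$

This includes identical projects started from a common state. The interaction is arbitrary.

Write $\kappa_{ij}(m)$ for the value of $\kappa_{ij}$ at $m\mathbf 1=(m,\dots,m)$, and decompose it as in [6]:

$$\kappa_{ij}=s_i-s_j+\kappa^\circ_{ij},\qquad s_i=\frac1d\sum_k\kappa_{ik}.$$

The rows of $\kappa^\circ$ sum to zero, and $\kappa^\circ=0$ exactly when all cyclic sums of $\kappa$ vanish. Let

$$\|\kappa^\circ\|^2=\sum_{i<j}(\kappa_{ij}^\circ)^2,\qquad K=\max_{\text{orders}}\ \sum_{i\text{ before }j}\kappa_{ij}^\circ,\qquad \langle f\rangle=\int_{-\infty}^0e^{d\cdot m}\frac{f(m)}{M'(m)}\,dm ,$$

$$U(\varepsilon)=\int_{-\infty}^0e^{d\cdot m}\sum_j\big[M(m)+\varepsilon Q_j(m\mathbf 1)\big]\,dm+\frac d2\,\varepsilon^2\langle|s|^2\rangle .$$

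Let $\Pi z$ be $z$ with its mean subtracted from each coordinate. Let $\bar z_j$ be the mean of the coordinates other than $z_j$. Define the projection $\Pi_j$ by $(\Pi_jz)_j=0$ and $(\Pi_jz)_k=z_k-\bar z_j$ for $k\neq j$. Thus $\Pi_jz$ records the relative positions of the projects that are frozen while $j$ is engaged. Finally put

$$\lambda=\frac{d-1}{2(d-2)},\qquad \theta^j(m)=\frac1{M'(m)}\Big[\frac{\kappa^\circ_{j\cdot}(m)}{4\lambda}-\Pi_js(m)\Big]\in\mathbb R^d .$$

**THEOREM 5.1.** *Let $d\ge3$, and assume (3.7) and (5.1). The following hold as $\varepsilon\downarrow0$.*

(a) *For fixed $f_1,\dots,f_d\in\mathscr B$, a policy following the indices $M+\varepsilon f_j$ earns*

$$U(\varepsilon)-\frac d2\,\varepsilon^2\langle|\Pi f-s|^2\rangle+O(\varepsilon^3).$$

(b) *We have $3K^2\ge\|\kappa^\circ\|^2$ and*

$$\frac{3\langle K^2\rangle}{2(d-1)^2}\,\varepsilon^2-O(\varepsilon^{5/2})\ \le\ V(0)-U(\varepsilon)\ \le\ \frac{(d-2)\langle\|\kappa^\circ\|^2\rangle}{4(d-1)}\,\varepsilon^2+O(\varepsilon^{5/2}). \tag{5.2}$$

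*The lower bound is achieved by a staircase. Near level $m$ it is a round robin in an order attaining $K$, with steps $6\varepsilon K/((d-1)^2M')+O(\varepsilon^{3/2})$.*

(c) *Suppose that for each $m\le0$, after a renumbering which may depend on $m$, $\kappa_{ij}$ has the form $a\,\mathrm{sgn}(j-i)+y_i-y_j$. This is always so when $d=3$. Then the two coefficients in (5.2) are equal, and every policy with $J\ge V(0)-\varepsilon^{5/2}$ satisfies*

$$E\int_0^\infty e^{-\alpha t}\min\Big\{\big|\Pi_{i(t)}z(t)-\varepsilon\theta^{i(t)}(\bar z_{i(t)}(t))\big|^2,\ \varepsilon\Big\}\,dt=O(\varepsilon^{5/2}). \tag{5.3}$$

For three projects write $\chi=\kappa_{12}+\kappa_{23}+\kappa_{31}$. The theorem then says that

$$V(0)=U(\varepsilon)+\frac{\varepsilon^2}{24}\langle\chi^2\rangle+O(\varepsilon^{5/2}),$$

and the steps have length $\varepsilon|\chi|/(2M')$ to leading order. By (5.3), while $j$ is engaged, every nearly optimal policy holds $z_{j+1}-z_{j-1}$ close to $\varepsilon(s_{j-1}-s_{j+1}+\chi/6)/M'$ for most of the discounted time. These three offsets add up to $\varepsilon\chi/(2M')$. When $\chi\ne0$, no single configuration of frozen states can realize them all.

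As an example, take $d=3$, constant $c_j=c$, $h_j^0=\alpha z_j$ and $q_j=\alpha\sin(z_{j+1}-z_{j-1})$. Then $M'=1$, $s=0$ and $\chi=6$. No correction as in (a) improves on the Gittins policy at order $\varepsilon^2$. A round robin with steps $3\varepsilon$ gains $\varepsilon^2/2$, which is optimal to that order.

REMARK. Theorem 5.1 does not assert that an exactly optimal policy switches finitely often. We have proved that only in Theorem 4.1. For $d\ge4$ and general $\kappa$, the two coefficients in (5.2) are within a factor $(d-1)(d-2)/2$ of each other, and we do not determine the exact one.

The proof uses two elementary identities. If $y\in\mathbb R^d$, and $\tau$ is an antisymmetric matrix with zero row sums, then

$$2\lambda\big[(\Pi_iy)_j-(\Pi_jy)_i\big]=y_j-y_i,\qquad \lambda\sum_j|\Pi_jy+\tau_{j\cdot}|^2=\frac d2|\Pi y|^2+2\lambda\|\tau\|^2 . \tag{5.4}$$

In particular,

$$2\lambda M'(\theta^i_j-\theta^j_i)=\kappa_{ij},\qquad \lambda M'\sum_j|\theta^j|^2=\frac1{M'}\Big[\frac d2|s|^2+\frac{\|\kappa^\circ\|^2}{8\lambda}\Big]. \tag{5.5}$$

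Define

$$P_j^*(z)=\lambda M'(\bar z_j)\,|\Pi_jz-\varepsilon\theta^j(\bar z_j)|^2,\qquad U^*=U(\varepsilon)+\frac{\varepsilon^2}{8\lambda}\langle\|\kappa^\circ\|^2\rangle .$$

The upper bound in (5.2) reads $V(0)\le U^*+O(\varepsilon^{5/2})$.

**LEMMA 5.1.** *For fixed $C_0$, uniformly over descending paths from $0$ with $|\Pi\gamma|\le C_0\varepsilon$,*

$$I(\gamma)=U^*-\int_\gamma e^{\Sigma\gamma}\sum_jP_j^*(\gamma)\,|d\gamma_j|+O(\varepsilon^3).$$

PROOF. Replace $r_j$ by $r_j+P_j^*$, and mark the resulting objects with a star. In the tube $|\Pi z|\le C_0\varepsilon$, with $M'$, $\theta$ and $\kappa$ evaluated at the mean of $z$,

$$\omega^*_{ij}=M'\cdot(z_i-z_j)+\varepsilon\kappa_{ij}+2\lambda M'\big[(\Pi_iz)_j-(\Pi_jz)_i-\varepsilon(\theta^i_j-\theta^j_i)\big]+O(\varepsilon^2).$$

This is $O(\varepsilon^2)$ by (5.4) and (5.5). Join each point of $\gamma$ by a segment to its projection on the diagonal. The surface so obtained has area $O(\varepsilon)$ when weighted by $e^{\Sigma z}$. By (3.2) and Stokes' theorem, $I^*(\gamma)$ differs by $O(\varepsilon^3)$ from the value of $I^*$ on the diagonal. That value is $U^*$ by (5.5). □

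PROOF OF THEOREM 5.1(a). The path in (3.4) stays within $O(\varepsilon)$ of the diagonal. After an initial piece of length $O(\varepsilon)$ it satisfies $\Pi\gamma=-\varepsilon\Pi f/M'+O(\varepsilon^2)$, and each coordinate descends at $1+O(\varepsilon)$ times the rate of the mean. Along it, (5.4) gives

$$\sum_jP^*_j=\frac{\varepsilon^2}{M'}\Big[\frac d2|\Pi f-s|^2+\frac{\|\kappa^\circ\|^2}{8\lambda}\Big]+O(\varepsilon^3).$$

Now apply Lemmas 3.1 and 5.1. □

PROOF OF THE LOWER BOUND IN (b). For a uniformly random order, let $\epsilon_{ij}$ be $1$ if $i$ precedes $j$ and $-1$ otherwise. Then $E\epsilon_{ij}\epsilon_{ik}=1/3$ for distinct $i,j,k$, and disjoint pairs are uncorrelated. Since the rows of $\kappa^\circ$ sum to zero,

$$E\Big(\sum_{i<j}\epsilon_{ij}\kappa^\circ_{ij}\Big)^2=\tfrac13\|\kappa^\circ\|^2 .$$

Reversing an order changes the sign of the sum, so $3K^2\ge\|\kappa^\circ\|^2$.

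Divide $(-\infty,0]$ into blocks of length $\sqrt\varepsilon$. In a given block, evaluate $M'$, $s$, $\kappa^\circ$ and $K$ at the upper endpoint. Number the projects in an order attaining $K$, and put

$$\ell=\max\Big\{\sqrt\varepsilon,\ \frac{6K}{(d-1)^2M'}\Big\}.$$

Start from a point with coordinates $\text{const}-\varepsilon s_k/M'-\varepsilon\ell k/d$, and lower the coordinates $1,2,\dots,d,1,2,\dots$ in turn by $\varepsilon\ell$. We enter this pattern from the diagonal at the top of the block, and return to the diagonal at its bottom, by $d$ descending steps of length $O(\varepsilon)$ each time. Joining the blocks gives a staircase within $O(\varepsilon)$ of the diagonal.

While coordinate $j$ is being lowered in the pattern,

$$\Pi_j\gamma=\varepsilon\Big(\ell\,\tau_{j\cdot}-\frac{\Pi_js}{M'}\Big),\qquad \tau_{jk}=\tfrac12\mathrm{sgn}(k-j)-\frac{k-j}d. \tag{5.6}$$

This matrix has zero row sums, $\|\tau\|^2=(d-1)(d-2)/24$, and $\sum_{j<k}\tau_{jk}\kappa^\circ_{jk}=K/2$. Hence the values of $P_j^*$ on the $d$ steps of a round add up to

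$$\varepsilon^2\Big[\frac{\|\kappa^\circ\|^2}{8\lambda M'}-\frac{\ell K}2+\frac{(d-1)^2M'\ell^2}{24}\Big]+O(\varepsilon^{5/2})=\frac{\varepsilon^2}{M'}\Big[\frac{\|\kappa^\circ\|^2}{8\lambda}-\frac{3K^2}{2(d-1)^2}\Big]+O(\varepsilon^{5/2}).$$

The connecting steps contribute $O(\varepsilon^3)$ per block, and the weights $e^{d\cdot m}$ of the blocks sum to $O(\varepsilon^{-1/2})$. All the frozen coefficients are Lipschitz in $m$. Lemma 5.1 therefore gives the lower bound in (5.2). □

**6. The upper bound.** Lemma 5.1 compares descending paths only. A general policy may abandon a project that is doing well, and may leave the frozen projects anywhere. To bound all policies, we pay each project a nonnegative subsidy, chosen so that playing the leader becomes almost optimal again. The subsidy is a truncated and slightly reduced version of $\alpha P_j^*$.

Fix a smooth, concave, nondecreasing function $\phi$ on $[0,\infty)$, with $\phi(u)=u$ on $[0,1]$ and $\phi$ constant on $[4,\infty)$. Let $\delta=C_2\sqrt\varepsilon$ and $\eta=C_1\delta$, where $C_1,C_2\ge1$ are to be chosen. Below, the positive constants $C,c$ do not depend on $C_1$, $C_2$ or $\varepsilon$, provided $\varepsilon$ is small enough in terms of $C_1$ and $C_2$.

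The function $F(v)=\delta^2\phi(|v|^2/\delta^2)$ on $\mathbb R^d$ satisfies

$$\min\{|v|^2,\delta^2\}\le F\le4\delta^2,\qquad|\nabla F|\le C\delta,\qquad|\nabla^2F|\le C,\qquad\nabla^2F\le2\cdot1_{\{|v|\le2\delta\}}\,\mathrm{Id}.$$

Put

$$v^j=\Pi_jz-\frac{\varepsilon\,\theta^j(\bar z_j)}{1-\eta},\qquad P_j=(1-\eta)\lambda M'(\bar z_j)F(v^j),\qquad \tilde h_j=h_j+\alpha P_j .$$

Since $P_j$ does not depend on $z_j$, the transform (3.1) of $\tilde h_j$ is $r_j+P_j$. Thus

$$\tilde\omega_{ij}=M(z_i)-M(z_j)+\varepsilon\kappa_{ij}(z)+D_jP_i-D_iP_j .$$

Define the nondecreasing function $\zeta$ by $\zeta(\nu)=\varepsilon(\varepsilon+\nu)$ for $0\le\nu\le\delta/2$, and $\zeta(\nu)=2\varepsilon$ for $\nu>\delta/2$.

**LEMMA 6.1.** *The constant $C_1$ can be chosen, independently of $C_2$, so that for small $\varepsilon$ and $i\ne j$:*

(i) $\partial_j\tilde\omega_{ij}\le-\delta$ *on* $\mathbb R^d$;

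(ii) $|\tilde\omega_{ij}(z)|\le C\zeta(|\Pi_jz|)$ *whenever* $z_i=z_j$.

PROOF. We have

$$\partial_j\tilde\omega_{ij}=-M'(z_j)+\varepsilon\partial_j\kappa_{ij}+\partial_j^2P_i+\partial_jP_i,\qquad |\partial_jP_i|\le C\delta .$$

If $e_j$ is the $j$th unit vector, then $\partial_jv^i=\Pi_ie_j+O(\varepsilon)$ and $|\Pi_ie_j|^2=1/(2\lambda)$. Therefore

$$\partial_j^2P_i\le(1-\eta)M'(\bar z_i)1_{\{|v^i|\le2\delta\}}+C\delta\le(1-\eta)M'(z_j)+C\delta ,$$

because $|v^i|\le2\delta$ implies $|z_j-\bar z_i|\le C\delta$. So $\partial_j\tilde\omega_{ij}\le-\eta\inf M'+C\delta$, and (i) holds for large $C_1$.

For (ii), write $P_j=P_j^0+P_j^1$ with $P_j^0=(1-\eta)\lambda M'(\bar z_j)F(\Pi_jz)$. Exchanging the coordinates $i$ and $j$ exchanges $P_i^0$ and $P_j^0$. Hence $D_jP_i^0=D_iP_j^0$ where $z_i=z_j$, and there

$$\tilde\omega_{ij}=\varepsilon\kappa_{ij}(z)+D_jP_i^1-D_iP_j^1 .$$

The functions $P^1_j$ and their gradients are bounded by $C\varepsilon$. This settles the case $|\Pi_jz|>\delta/2$.

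Otherwise put $\nu=|\Pi_jz|=|\Pi_iz|$ and $m=\bar z_i=\bar z_j$. Near the arguments in question $F$ is exactly quadratic, so

$$D_jP_i^1=-2\varepsilon\lambda M'(m)\theta^i_j(m)+O(\varepsilon\nu+\varepsilon^2),$$

and likewise with $i$ and $j$ exchanged. Also $|z-m\mathbf 1|\le2\nu$, so $\kappa_{ij}(z)=\kappa_{ij}(m)+O(\nu)$. The terms of order $\varepsilon$ cancel by (5.5). □

PROOF OF THE UPPER BOUND IN (b). Let $W$ be the function (3.4) for the rewards $\tilde h_j$ and the indices $N_j(z_j)=z_j$. Fix $z$ and an untied $j$, and put

$$\nu=|\Pi_jz|,\qquad\rho=\sum_k(z_k-z_j)^+ .$$

Let $m\ge z_j$ and $i\in A(m)$. The point $\gamma(m)=z\wedge m\mathbf 1$ has $i$th coordinate $m$ and $j$th coordinate $z_j$. Raising the latter to $m$ produces a tie and, by Lemma 6.1(i), does not increase $\tilde\omega_{ij}$. It does not alter $\Pi_j\gamma(m)$, whose length is at most $\nu$ because truncation does not increase a variance. By Lemma 6.1(ii), therefore,

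$$\tilde\omega_{ij}(\gamma(m))\ge-C\zeta(\nu).$$

Moreover $\Lambda'=|A(m)|\Lambda$, so $\int_{z_j}^\infty\Lambda(m)|A(m)|\,dm=1-e^{-\rho}$. Inserting these facts and Lemma 6.1(i) in (3.5) and (3.6), we obtain

$$\mathscr L_jW+h_j+\frac\alpha2P_j\le\Big[C\zeta(\nu)-\frac\alpha2P_j-c\,\delta(1-e^{-\rho})\Big]1_{\{\rho>0\}}. \tag{6.1}$$

Suppose that $\nu\ge C_2\varepsilon$. For large $C_2$ we have $|v^j|\ge\nu/2$, and so $P_j\ge c\min\{\nu^2,\delta^2\}$. On the other hand $\zeta(\nu)\le(8/C_2)\min\{\nu^2,\delta^2\}$. We fix $C_2$ so large that the bracket in (6.1) is nonpositive in this case.

If $\nu<C_2\varepsilon$, the bracket is at most $C'\varepsilon^2$, and it is nonpositive unless $\rho\le C'\varepsilon^{3/2}$. Here $C'$ may depend on $C_2$.

The right side of (6.1) is thus at most $C'\varepsilon^2$, and it can be positive only if $|z_j-z_k|\le C'\varepsilon^{3/2}$ for some $k\ne j$. By (2.2) and Lemma 2.1, uniformly over all policies,

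$$J+\frac\alpha2E\int_0^\infty e^{-\alpha t}P_{i(t)}(z(t))\,dt\le W(0)+O(\varepsilon^{7/2}). \tag{6.2}$$

Finally, $W(0)$ is the subsidized value of the diagonal, where $P_j=P_j^*/(1-\eta)$. Hence $W(0)=U^*+O(\eta\varepsilon^2)=U^*+O(\varepsilon^{5/2})$. Since $P_j\ge0$, the upper bound follows. □

PROOF OF (c). Reversing the numbering if necessary, we may take $a\ge0$. Then $\kappa^\circ=2a\tau$, with $\tau$ as in (5.6). For $d=3$ this is no restriction, since the antisymmetric matrices with zero row sums form a one-dimensional space.

The natural order gives $K\ge4a\|\tau\|^2$, and the Cauchy–Schwarz inequality gives $K\le2\|\tau\|\,\|\kappa^\circ\|=4a\|\tau\|^2$. Consequently

$$\frac{3K^2}{2(d-1)^2}=\frac{6\|\tau\|^2}{(d-1)^2}\,\|\kappa^\circ\|^2=\frac{d-2}{4(d-1)}\,\|\kappa^\circ\|^2 ,$$

and $V(0)=U^*+O(\varepsilon^{5/2})$. If $J\ge V(0)-\varepsilon^{5/2}$, the expectation in (6.2) is therefore $O(\varepsilon^{5/2})$. The vector $v^j$ differs from $\Pi_jz-\varepsilon\theta^j(\bar z_j)$ by $O(\varepsilon^{3/2})$, so

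$$\min\{|\Pi_jz-\varepsilon\theta^j(\bar z_j)|^2,\ \varepsilon\}\le C'P_j+C'\varepsilon^3 .$$

This gives (5.3). □
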